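# Making quantum states orthogonal: the multiple α-z Chernoff distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's proof of the multiple quantum Chernoff bound first subtracts a small part from each hypothesis $\rho_1^{\otimes n},\dots,\rho_r^{\otimes n}$, so that the supports become nearly orthogonal. We ask what it costs to make hypotheses orthogonal. For finite-dimensional states, the answers involve the Chernoff distances $C_z$ of the α-z Rényi divergences, of which the usual one is $C_1$.

We prove that the least weight that must be removed from the eigenspaces, to bring all overlaps down to $e^{-n\kappa}$, has exponent $\min_{i\ne j}\sup_{z>0}\{C_z(\rho_i,\rho_j)-2z\kappa\}$, for all but finitely many $\kappa>0$. Arbitrary subtractions have the same exponent if the optimal parameters of a minimizing pair lie in the data-processing region. An example shows that this proviso cannot be dropped. We also prove that the trace distance to the nearest perfectly distinguishable ensemble has exponent $\min_{i\neq j}C_{1/2}(\rho_i,\rho_j)$. Identifying the state while preserving its purification has trace-distance error exponent $\frac12\min_{i\ne j}C_2(\rho_i,\rho_j)$.

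The proofs rest on a large deviation estimate for the angles between spectral subspaces, and on dimension-free one-shot bounds in Schatten norms.

## 1. Introduction

Quantum states can be told apart without error exactly when their supports are orthogonal. Many copies of distinct states $\rho_1,\dots,\rho_r$ come close to this ideal, and closeness is usually measured by the least average error probability of a test. In finite dimensions this probability decays with the exponent
$$C=\min_{i\ne j}\max_{0\le s\le1}\{-\log\operatorname{Tr}\rho_i^s\rho_j^{1-s}\}.$$
The case $r=2$ is due to Audenaert et al. [1] and to Nussbaum and Szkoła [13]. The general case was conjectured in [14] and proved by Li [11].

Li's proof actually moves the hypotheses towards an orthogonal family. An operation called $\epsilon$-subtraction removes a subspace from each eigenspace, until the supports overlap by at most $\epsilon$. The removed weight is at most $\epsilon^{-2}e^{-nC+o(n)}$, and $\epsilon$ is taken polynomially small.

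Later work does without this step. Cheng and Liu [6] obtained a dimension-free one-shot bound, and Lee and Lami [10] found the best constant in the reduction to pairs. Nuradha et al. [12] determined the prefactor of the binary error for noncommuting states, under regularity conditions. All of these results concern the mean error. They leave three questions open.

1. How much weight must be subtracted to bring the overlaps down to $e^{-n\kappa}$?
2. How far must the hypotheses move in trace norm to become exactly orthogonal?
3. Orthogonal hypotheses can be identified without damaging their entanglement with a reference system. How well can this be done in general?

Li's estimate gives the lower bound $C-2\kappa$ for the first exponent. The Chernoff bound and the gentle measurement lemma [18] place the other two between $C/2$ and $C$. We are not aware of sharper results.

We determine the first exponent for subtraction from the eigenspaces, which is Li's setting, except at finitely many values of $\kappa$. For arbitrary subtractions we determine it under a condition on $\kappa$. We determine the second and third exponents for all finite-dimensional states. In each case the hardest pair decides the answer, but pairs are compared by a different distance.

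These distances come from the α-z Rényi divergences [2, 9]. The closest earlier work on their operational meaning is by Verhagen, Tomamichel and Haapasalo [17]. They showed that the divergences with $\alpha<1$ govern large-sample majorization for direct sums of pairs of pure states, where $2z$ is the power of an overlap. It plays that role here too, for arbitrary states. The quantity with $z=2$ bounds a remainder term in [12]. Disturbance in the discrimination of two pure states was studied in [5].

Section 2 fixes the notation and Section 3 states the results, which are proved in Section 4. Section 5 discusses the condition needed for arbitrary subtractions, with a proof in the Appendix.

## 2. Notation and preliminaries

All Hilbert spaces are finite-dimensional. Powers of $A\ge0$ are taken on its support, so $A^0$ is the support projector. We write $\{A\ge t\}$ for a spectral projector.

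Let $\mu_1(X)\ge\mu_2(X)\ge\cdots$ be the singular values of $X$. Put $\|X\|=\mu_1(X)$ and $\|X\|_q^q=\sum_N\mu_N(X)^q$ for $q>0$. We use the following standard facts [3]:
$$\mu_{a+b+1}(X+Y)\le\mu_{a+1}(X)+\mu_{b+1}(Y),\qquad \mu_N(UXV)\le\|U\|\,\mu_N(X)\,\|V\|,$$
$$N\mu_N(X)^q\le\|X\|_q^q,\qquad \Big\|\sum_{a=1}^LX_a\Big\|_q^q\le L^{\max\{q-1,0\}}\sum_{a=1}^L\|X_a\|_q^q .$$

For $0\le s\le1$ and $z>0$, let
$$\Phi_{s,z}(A,B):=\big\|A^{s/2z}B^{(1-s)/2z}\big\|_{2z}^{2z}.$$
This is the trace functional of the α-z divergence with $\alpha=s$. It is continuous in $s$ and multiplicative under tensor products. For $0<s<1$, the divergence satisfies data processing exactly when $z\ge\max\{s,1-s\}$ [19]. For states $\rho,\sigma$ and $\kappa\geq 0$, define
$$C_z(\rho,\sigma):=\max_{0\le s\le1}\{-\log\Phi_{s,z}(\rho,\sigma)\},\qquad E(\kappa;\rho,\sigma):=\sup_{z>0}\{C_z(\rho,\sigma)-2z\kappa\}.$$
Both are $+\infty$ if $\rho\sigma=0$.

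An ensemble $\mathcal A=\{A_1,\dots,A_r\}$ is a family of $r\geq2$ positive semidefinite matrices, not necessarily normalized. Write their spectral decompositions as $A_i=\sum_k\lambda_{ik}Q_{ik}$, with $\sum_kQ_{ik}=1$. Let $T$ be the largest number of distinct eigenvalues of any $A_i$.

The *subtraction cost* is
$$\delta_\epsilon(\mathcal A):=\inf\Big\{\sum_i\operatorname{Tr}(A_i-\tilde A_i):\ 0\le\tilde A_i\le A_i,\ \ \|\tilde A_i^0\tilde A_j^0\|\le\epsilon\ \text{ for } i\ne j\Big\}.$$
We write $\delta_\epsilon^{\rm c}(\mathcal A)$ when each $\tilde A_i$ must also commute with $A_i$. This is subtraction from the eigenspaces.

The *distance to orthogonality* is
$$\Delta(\mathcal A):=\inf\Big\{\sum_i\|A_i-A_i'\|_1:\ A_i'\ge0,\ \ A_i'A_j'=0\ \text{ for } i\ne j\Big\}.$$

Let $\psi_i=|\psi_i\rangle\langle\psi_i|$ purify $A_i$. The *non-demolition error* is
$$\Gamma(\mathcal A):=\inf\sum_i\|(\mathcal E_i\otimes{\rm id})(\psi_i)-\psi_i\|_1 .$$
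The infimum is over instruments, that is, completely positive maps $\mathcal E_1,\dots,\mathcal E_r$ on the system whose sum preserves the trace. Thus $\Gamma$ is small when the instrument reports the right label and returns the system intact.

Finally, for a POVM $M=\{M_i\}$ put
$$\operatorname{Err}_z(\mathcal A;M):=\sum_i\big\|(1-M_i)^{1/2}A_i^{1/2z}\big\|_{2z}^{2z},$$
and let $\operatorname{Err}_z^*(\mathcal A)$ be its minimum over POVMs. For $z=1$ this is the average error probability.

## 3. Results

Fix states $\rho_1,\dots,\rho_r$ on a $d$-dimensional space and a prior with all $p_i>0$. Let $\mathcal A_n=\{p_i\rho_i^{\otimes n}\}_i$.

**Theorem 1.** *Let $\kappa>0$ differ from each of the numbers $-\log\|\rho_i^0\rho_j^0\|$, $i\neq j$. (This is no restriction for invertible states.)*

*(a) We have*
$$\lim_{n\to\infty}\frac{-1}{n}\log\delta^{\rm c}_{e^{-n\kappa}}(\mathcal A_n)=\min_{i\ne j}E(\kappa;\rho_i,\rho_j).\tag{1}$$

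*(b) The same limit holds with $\delta$ in place of $\delta^{\rm c}$, provided that some pair attaining the minimum satisfies*
$$E(\kappa;\rho_i,\rho_j)=\sup_{s,z:\ z\ge\max\{s,1-s\}}\{-\log\Phi_{s,z}(\rho_i,\rho_j)-2z\kappa\}.\tag{2}$$
*Condition (2) holds if $2\kappa\le C_2(\rho_i,\rho_j)-C_1(\rho_i,\rho_j)$. This difference is positive if the two states are invertible and do not commute.*

The exponent (1) is attained by Li's own operation, which is therefore optimal among eigenspace subtractions at these scales. The estimate in [11] corresponds to the single term $z=1$. Lemma 5 will show that, for each pair,
$$C_z=\inf_{\kappa\ge0}\{E(\kappa)+2z\kappa\},\qquad E\geq 0.\tag{3}$$
Thus the cost curve determines all the distances $C_z$. For $z=1$, equation (3) splits the Chernoff distance into two parts: the rarity of the troublesome subspaces, and their squared overlap.

**Theorem 2.** *For all finite-dimensional states,*
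$$\lim_{n\to\infty}\frac{-1}{n}\log\Delta(\mathcal A_n)=\min_{i\ne j}\max_{0\le s\le1}\big\{-\log\|\rho_i^s\rho_j^{1-s}\|_1\big\}=\min_{i\ne j}C_{1/2}(\rho_i,\rho_j),\tag{4}$$
$$\lim_{n\to\infty}\frac{-1}{n}\log\Gamma(\mathcal A_n)=\frac12\min_{i\ne j}C_2(\rho_i,\rho_j).\tag{5}$$
*Moreover, for every $z\ge\frac12$,*
$$\lim_{n\to\infty}\frac{-1}{n}\log\operatorname{Err}_z^*(\mathcal A_n)=\min_{i\ne j}C_z(\rho_i,\rho_j).\tag{6}$$

Li's theorem is the case $z=1$ of (6). The exponents (4) and (5) behave in opposite ways:

| States | Error probability | Distance $\Delta$ | Non-demolition error $\Gamma$ |
|---|---|---|---|
| commuting | $C$ | $C$ | $C/2$ |
| pure | $C$ | $C/2$ | $C$ |
| the qubit pair below | $0.223$ | $0.193$ | $0.116$ |

In the last row, both states have eigenvalues $0.9$ and $0.1$, and their Bloch vectors are perpendicular. Logarithms are natural, and $s=\frac12$ is optimal by symmetry and convexity.

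Both theorems follow from one-shot bounds. The first concerns subtraction.

**Theorem 3.** *Let $\mathcal A$ be an ensemble and $0<\epsilon\le1$.*

*(a) For any $s_{ij}\in[0,1]$ and $z_{ij}>0$,*
$$\delta_\epsilon(\mathcal A)\le\delta_\epsilon^{\rm c}(\mathcal A)\le T^2\sum_{i<j}(T/\epsilon)^{2z_{ij}}\,\Phi_{s_{ij},z_{ij}}(A_i,A_j).\tag{7}$$

*(b) Suppose that $\mu_N(\{A_i\ge t\}\{A_j\ge t\})\ge5\epsilon$ for some $i\ne j$, $t>0$ and $N\ge1$. Then $\delta_\epsilon^{\rm c}(\mathcal A)\ge Nt$. If $s\in[0,1]$ and $z\ge\max\{s,1-s\}$, then also*
$$\delta_\epsilon(\mathcal A)\ge\frac{Nt}{81}\min\Big\{1,\ \epsilon^2\Big(\frac{Nt}{4\Phi_{s,z}(A_i,A_j)}\Big)^{1/z}\Big\}.\tag{8}$$

The bound (8) is the delicate one. A general subtraction can tilt an eigenvector towards smaller eigenvalues instead of deleting it, and so cancel an overlap cheaply. The condition $z\ge\max\{s,1-s\}$ is what limits this effect.

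The second one-shot bound has no dependence on $T$ or on the dimension.

**Theorem 4.** *Let $\mathcal A$ be an ensemble, $z\ge\frac12$ and $q=2z$. Put $\alpha_{ik}=\lambda_{ik}^{1/q}$ and*
$$H_{ij}:=\sum_{k,\ell:\ \alpha_{ik}\alpha_{j\ell}>0}\frac{\alpha_{ik}\alpha_{j\ell}}{\alpha_{ik}+\alpha_{j\ell}}\,Q_{ik}Q_{j\ell}.$$
*There is a projective measurement $\Pi$ with*
$$\operatorname{Err}_z(\mathcal A;\Pi)\le2(4r)^q\sum_{i<j}\|H_{ij}\|_q^q.\tag{9}$$
*For $0<s<1$,*
$$\|H_{ij}\|_q^q\le\gamma_s^q\,\Phi_{s,z}(A_i,A_j),\qquad\gamma_s:=\frac12\int_{\mathbb R}\frac{d\tau}{|\sin\pi(s+\mathrm i\tau)|}<\infty.\tag{10}$$
*If $z>\frac12$, there is also a constant $c_z>0$, depending only on $z$, such that*
$$\operatorname{Err}_z^*(\mathcal A)\ge c_z\max_{i<j}\|H_{ij}\|_q^q.\tag{11}$$

For $z=1$, this recovers, up to constants, the two-sided Nussbaum–Szkoła bounds of [6], whose upper bound we use as an input. For $z=s=\frac12$ we have $\gamma_s=\frac12$, and (18) below gives
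$$\Delta(\mathcal A)\le8r\sum_{i<j}\big\|A_i^{1/2}A_j^{1/2}\big\|_1 .$$
This is linear in the fidelities. Bounding the error probability by fidelities and then applying the gentle measurement lemma gives only their square roots.

## 4. Proofs

Section 4.1 contains two lemmas and Section 4.2 constructs the measurement. The one-shot bounds are proved in Section 4.3, and the exponents in Section 4.4.

### 4.1 Technical preliminaries

The first lemma is a large deviation estimate for the angles between spectral subspaces. Its proof follows the subadditive approach to Cramér's theorem.

**Lemma 5.** *Let $\rho,\sigma$ be states on a $d$-dimensional space with $\rho\sigma\ne0$. Put $\kappa^0=-\log\|\rho^0\sigma^0\|$ and $Z_{n,t}=\{\rho^{\otimes n}\ge t\}\{\sigma^{\otimes n}\ge t\}$.*

1. *The function $E=E(\,\cdot\,;\rho,\sigma)$ is nonnegative, convex and nonincreasing. It is finite exactly on $[\kappa^0,\infty)$, and (3) holds for all $z>0$.*
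2. *Let $\kappa>\kappa^0$ and $\eta>0$. For all large $n$ there are $t>0$ and $N\ge1$ with $Nt\ge e^{-n(E(\kappa)+\eta)}$ and $\mu_N(Z_{n,t})\ge5e^{-n\kappa}$.*
3. *Let $z,\eta>0$. For all large $n$ there is $t>0$ with $t\|Z_{n,t}\|_{2z}^{2z}\ge e^{-n(C_z+\eta)}$.*

*Proof.* Call $(m,N,a,b)$, with $a,b>0$, a *witness* for $(u,v,\kappa)\in\mathbb R^3$ if
$$Na\ge e^{-mu},\qquad Nb\ge e^{-mv},\qquad\mu_N\big(\{\rho^{\otimes m}\ge a\}\{\sigma^{\otimes m}\ge b\}\big)\ge e^{-m\kappa}.$$
Let $\mathcal K$ be the closure of the set of points that have a witness. It is closed under increasing any coordinate.

A witness has $N\le\operatorname{rank}\{\rho^{\otimes m}\ge a\}\le1/a$, and likewise $N\le1/b$. Its singular value is at most $e^{-m\kappa^0}$. Hence $u,v\ge0$ and $\kappa\ge\kappa^0\geq0$ on $\mathcal K$. Taking $m=N=1$, with $a,b$ the smallest nonzero eigenvalues, gives a witness with $\kappa=\kappa^0$. We call it the *basic witness*.

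Witnesses can be tensored, by adding the $m$'s and multiplying the other three entries. Indeed,
$$\{\rho^{\otimes m}\ge a\}\otimes\{\rho^{\otimes m'}\ge a'\}\le\{\rho^{\otimes(m+m')}\ge aa'\},\qquad \mu_{NN'}(X\otimes X')\ge\mu_N(X)\mu_{N'}(X'),$$
and enlarging two projectors does not decrease the singular values of their product. So rational convex combinations of witnessed points have witnesses, and $\mathcal K$ is convex.

We claim that, for $s\in[0,1]$ and $z>0$,
$$\inf_{(u,v,\kappa)\in\mathcal K}\{su+(1-s)v+2z\kappa\}=-\log\Phi_{s,z}(\rho,\sigma).\tag{12}$$
Put $x=s/2z$, $y=(1-s)/2z$, $A=\rho^{\otimes m}$ and $B=\sigma^{\otimes m}$. For $P=\{A\ge a\}$ and $Q=\{B\ge b\}$ we have $PQ=(PA^{-x})A^xB^y(B^{-y}Q)$. Therefore
$$(Na)^s(Nb)^{1-s}\mu_N(PQ)^{2z}\le N\mu_N(A^xB^y)^{2z}\le\Phi_{s,z}(\rho,\sigma)^m .$$
This proves "$\ge$" in (12).

Conversely, $A^xB^y=\sum_{a,b>0}a^xb^yP_aQ_b$, where $P_a,Q_b$ are the eigenprojectors. The sum has at most $(m+1)^{2d}$ terms. So some term satisfies
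$$a^sb^{1-s}\|P_aQ_b\|_{2z}^{2z}\ge e^{-o(m)}\Phi_{s,z}(\rho,\sigma)^m .$$
Any operator $X$ on a space of dimension $d^m$ satisfies $\|X\|_{2z}^{2z}\le(1+m\log d)\max_NN\mu_N(X)^{2z}$. Applying this to $P_aQ_b$ gives witnesses that prove "$\le$" in (12).

We next use a separation principle. Suppose that a nonempty closed convex subset $\mathcal L$ of the nonnegative orthant is closed under increasing coordinates. Then a point $p$ lies in $\mathcal L$ if and only if $w\cdot p\ge\inf_{p'\in\mathcal L}w\cdot p'$ for all $w$ with positive entries. Indeed, a strictly separating vector has nonnegative entries, and it still separates after a small positive number is added to each entry. With (12), this gives
$$(e,e,\kappa)\in\mathcal K\iff e\ge E(\kappa).\tag{13}$$

1\. The stated properties of $E$ follow from (13) and the properties of $\mathcal K$. The inequality "$\le$" in (3) holds by the definition of $E$. For the reverse, apply the separation principle to the closure of
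$$\{(u+2z\kappa,\ v+2z\kappa):(u,v,\kappa)\in\mathcal K\}.$$
By (12), this closure contains $(C_z,C_z)$. So $\max\{u,v\}+2z\kappa$ is at most $C_z+\eta$ at some point of $\mathcal K$, for every $\eta>0$. By (13), $E(\kappa)\le\max\{u,v\}$ at that point.

2\. The convex function $E$ is continuous on $(\kappa^0,\infty)$. By (13), some point $(u,v,\kappa')$ with $u,v<E(\kappa)+\eta$ and $\kappa'<\kappa$ has a witness. Let $m$ be its first entry, and write $n=lm+l'$ with $0\le l'<m$. Tensor $l$ copies of this witness with $l'$ copies of the basic witness. Let $t$ be the smaller of the two resulting thresholds. The basic witnesses cost a bounded factor, which the strict inequalities absorb for large $n$.

3\. By (3) and the monotonicity of $E$, there is $\kappa>\kappa^0$ with $E(\kappa)+2z\kappa<C_z+\eta/2$. Apply part 2 with $\eta/2$. ∎

The second lemma measures the least damage done by an operation with a given effect. Its first part uses the operator introduced by Fuchs and Caves [7] to attain the fidelity.

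**Lemma 6.** *Let $\psi$ purify a state $\rho$. Let $0\le M\le1$ and $F=1-M$. For a completely positive map $\mathcal E$ with $\mathcal E^*(1)=M$, put $\beta(\mathcal E)=\|(\mathcal E\otimes{\rm id})(\psi)-\psi\|_1$.*

1. *Some such $\mathcal E$ has $\beta(\mathcal E)\le2\|\rho^{1/4}F\rho^{1/4}\|_2$.*
2. *Every such $\mathcal E$ satisfies $\sqrt t\,\|PFP\|_2\le2\beta(\mathcal E)$, where $P=\{\rho\ge t\}$ and $t>0$.*

*Proof.* 1\. Let $G=\rho^{-1/2}(\rho M\rho)^{1/2}\rho^{-1/2}\geq0$. Then $G\rho G=\rho^{1/2}M\rho^{1/2}$ and $\operatorname{Tr}\rho G=\|M^{1/2}\rho\|_1$. Choose a unitary $U$ such that $K=UM^{1/2}$ satisfies $\operatorname{Tr}K\rho=\|M^{1/2}\rho\|_1$. Then
$$b^2:=\|(K-1)|\psi\rangle\|^2=1+\operatorname{Tr}\rho M-2\operatorname{Tr}\rho G=\operatorname{Tr}\rho(1-G)^2 .$$
Since $\rho-G\rho G=\rho^{1/2}F\rho^{1/2}$,
$$b^2\le\operatorname{Tr}\rho(1-G)^2(1+G)=\operatorname{Tr}(1-G)\rho^{1/2}F\rho^{1/2}\le\|\rho^{1/4}(1-G)\rho^{1/4}\|_2\,\|\rho^{1/4}F\rho^{1/4}\|_2 .$$
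For Hermitian $Y$, Cauchy–Schwarz gives $\operatorname{Tr}\rho^{1/2}Y\rho^{1/2}Y\le\operatorname{Tr}\rho Y^2$. So the first factor on the right is at most $b$, and $b\le\|\rho^{1/4}F\rho^{1/4}\|_2$. The map $\mathcal E=K(\cdot)K^*$ has $\beta(\mathcal E)\le2b$.

2\. Let $K_\nu$ be Kraus operators of $\mathcal E$. Put $c_\nu=\langle\psi|K_\nu|\psi\rangle$ and $K=\sum_\nu\bar c_\nu K_\nu$. As $\sum_\nu|c_\nu|^2\le1$, Cauchy–Schwarz gives $K^*K\le M$.

Applying the operator $(\mathcal E\otimes{\rm id})(\psi)-\psi$ to $|\psi\rangle$ gives $(K-1)|\psi\rangle$. Thus $Y=1-K$ satisfies $\|Y\rho^{1/2}\|_2\le\beta(\mathcal E)$. Finally, $0\le F\le1-K^*K\le Y+Y^*$, so
$$\|PFP\|_2\le2\|YP\|_2\le2t^{-1/2}\beta(\mathcal E).\qquad∎$$

### 4.2 Construction of the measurement

We use the notation of Theorem 4.

**Step 1: splitting the identity for each pair.** For $i\ne j$ let
$$X_{ij}:=\sum_{k,\ell}\frac{\alpha_{j\ell}}{\alpha_{ik}+\alpha_{j\ell}}\,Q_{ik}Q_{j\ell},$$
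where $0/0$ is read as $\frac12$. Then
$$X_{ij}+X_{ji}^*=1,\qquad A_i^{1/q}X_{ij}=H_{ij}=H_{ji}^* .$$
Put $G_i=\sum_{j\ne i}X_{ij}X_{ij}^*$.

**Step 2: finding a POVM.** We dualize the following result of Cheng and Liu [6, Theorem 3.1]. For any $\omega_1,\dots,\omega_r\ge0$,
$$\operatorname{Err}_1^*(\{\omega_i\})\le4\sum_{i<j}\sum_{u,v}\min\{a_u,b_v\}\,|\langle u|v\rangle|^2 .$$
Here $u$ and $v$ run over orthonormal eigenbases of $\omega_i$ and $\omega_j$, with eigenvalues $a_u$ and $b_v$.

By Step 1, each summand is at most $2a_u|\langle u|X_{ij}|v\rangle|^2+2b_v|\langle v|X_{ji}|u\rangle|^2$. Summing over $u,v$ and over the pairs gives
$$\min_M\sum_i\operatorname{Tr}\omega_i(1-M_i-8G_i)\le0 .$$
This holds on the compact convex set of all $\omega_i\geq0$ with $\sum_i\operatorname{Tr}\omega_i=1$. By the minimax theorem, one POVM works for the whole set. That is,
$$F_i:=1-M_i\le8G_i\quad\text{for all }i.$$

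**Step 3: rounding to projectors.** Rounding of POVMs in an averaged norm is studied in [16]. Here we need an operator inequality, which we get by symmetric orthonormalization.

Let $P_i=\{M_i>1-1/r\}$. There is $\theta$ with $1\le\theta<r/(r-1)$ such that $P_i\le\theta M_i$ for all $i$. Define $V:\bigoplus_i\operatorname{ran}P_i\to\mathcal H$ by $V(v_1,\dots,v_r)=\sum_iv_i$, where $\mathcal H$ is the state space, and put $S=V^*V$.

Since $VV^*=\sum_iP_i\le\theta$, we have $\theta-S\geq0$. The diagonal blocks of $\theta-S$ equal $\theta-1$, so the pinching inequality gives $\theta-S\le r(\theta-1)$. Hence $S\ge r-(r-1)\theta>0$, and $U=VS^{-1/2}$ is an isometry. Let $e_i$ project onto the $i$-th summand. The projectors $\Pi_i=Ue_iU^*$ are mutually orthogonal.

Take $v\in\operatorname{ran}P_i$, and let $\hat v$ be its copy in the $i$-th summand. Then $v=US^{1/2}\hat v$, and
$$\|(1-\Pi_i)v\|^2=\|(1-e_i)(S^{1/2}-1)\hat v\|^2\le\|(S-1)\hat v\|^2=\sum_{j\ne i}\|P_jv\|^2\le\theta\langle v|F_i|v\rangle .$$
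For $w\in\ker P_i$ we have $\|w\|^2\le r\langle w|F_i|w\rangle$. Since $P_i$ commutes with $F_i$, the triangle and Cauchy–Schwarz inequalities give $1-\Pi_i\le(\theta+r)F_i\le2rF_i$.

Finally, add $1-\sum_i\Pi_i$ to $\Pi_r$. The result is a projective measurement with
$$1-\Pi_i\le16r\sum_{j\ne i}X_{ij}X_{ij}^*\quad\text{for all }i.\tag{14}$$

### 4.3 Proofs of the one-shot bounds

*Proof of Theorem 3(a).* We apply Step 1 of the construction in [11] with parameter $\theta=\epsilon/T$. List the eigenprojectors $Q_{ik}$ with $\lambda_{ik}>0$ in order of decreasing eigenvalue. Modify each one using its predecessors in turn. If $Q'\le Q_{ik}$ is the current projector and $Q_{j\ell}$ is the next predecessor, replace $Q'$ by
$$Q'-\{Q'Q_{j\ell}Q'\ge\theta^2\}.$$
Call the final projector $\tilde Q_{ik}$, and put $\tilde A_i=\sum_k\lambda_{ik}\tilde Q_{ik}$.

For $i\ne j$ we have $\|\tilde Q_{ik}\tilde Q_{j\ell}\|\le\theta$. Thus $\tilde A_i^0\tilde A_j^0$ is a block matrix with at most $T\times T$ blocks, each of norm at most $\theta$. Its norm is at most $\epsilon$.

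Nothing is removed when $j=i$. Otherwise, the rank removed in one step is the number of singular values of $Q'Q_{j\ell}$ that are at least $\theta$. For every $z>0$, this is at most $\theta^{-2z}\|Q_{ik}Q_{j\ell}\|_{2z}^{2z}$. Each removed dimension costs $\min\{\lambda_{ik},\lambda_{j\ell}\}$, and
$$\min\{\lambda_{ik},\lambda_{j\ell}\}\|Q_{ik}Q_{j\ell}\|_{2z}^{2z}\le\big\|Q_{ik}A_i^{s/2z}A_j^{(1-s)/2z}Q_{j\ell}\big\|_{2z}^{2z}\le\Phi_{s,z}(A_i,A_j).$$
Each pair $i<j$ contributes at most $T^2$ steps, which proves (7). ∎

*Proof of Theorem 3(b).* The bounds are homogeneous, so we may take $t=1$. Write $A=A_i$, $B=A_j$, $P=\{A\ge1\}$ and $Q=\{B\ge1\}$. Consider any admissible subtraction. Let $\tilde A,\tilde B$ be what remains of $A,B$, and let $\delta$ be its total cost.

Suppose first that the subtraction commutes with the hypotheses. Then $\tilde A^0$ commutes with $A$, and
$$\operatorname{Tr}(A-\tilde A)\ge\operatorname{Tr}A(1-\tilde A^0)\ge\operatorname{rank}P(1-\tilde A^0).$$
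The same holds for $B$. In the decomposition
$$PQ=P\tilde A^0\tilde B^0Q+P(1-\tilde A^0)Q+P\tilde A^0(1-\tilde B^0)Q,$$
the first term has norm at most $\epsilon$, and the others have total rank at most $\delta$. Since $\mu_N(PQ)>\epsilon$, we get $\delta\ge N$.

Now let the subtraction be arbitrary. We may assume $\delta\le N/8$, since otherwise (8) holds. The plan is to move most vectors of $\operatorname{ran}P$ into the support of $\tilde A$ by a small correction.

Put $D=A-\tilde A$ and $\hat A=\min\{A,1\}^{1/2}$, the latter by functional calculus. Let
$$R=\hat A^{-1}DA^{-1}P .$$
As $0\le D\le A$, the support of $D$ lies in that of $A$, and $\|A^{-1/2}D^{1/2}\|\le1$. Using $A^{-2}P\le A^{-1}$ and $A^{-2}P\le1$, we obtain
$$\|PR\|_2^2\le\|DA^{-1}P\|_2^2\le\operatorname{Tr}DA^{-1}D\le\operatorname{Tr}D,$$
$$\|(1-P)R\|_2^2\le\|A^{-1/2}D^{1/2}\|^2\,\|D^{1/2}A^{-1}P\|_2^2\le\operatorname{Tr}D .$$
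So $\|R\|_2^2\le2\delta$. Define $\hat B$ and $R'$ from $B$ in the same way.

Let $L=\lfloor(N-1)/4\rfloor$, so that $4L+1\le N\le4(L+1)$. Then $\mu_{L+1}(R)$ and $\mu_{L+1}(R')$ are at most
$$g:=\sqrt{8\delta/N}\le1 .$$
Since $R=RP$ and $R'=R'Q$, we can choose projectors $P'\le P$ and $Q'\le Q$, each smaller in rank by at most $L$, such that $R_1=RP'$ and $R_2=R'Q'$ have norm at most $g$.

Using $\hat AP'=P'$ and $\hat BQ'=Q'$, we have
$$W_1:=\tilde AA^{-1}P'=\hat A(P'-R_1),\qquad W_2:=\tilde BB^{-1}Q'=\hat B(Q'-R_2).$$
These operators have norm at most $2$, and their ranges lie in the supports of $\tilde A$ and $\tilde B$. Hence $\|W_1^*W_2\|\le4\epsilon$.

With $Y=\hat A\hat B$ we have $P'YQ'=P'Q'$. Expanding $W_1^*W_2$ therefore gives
$$P'Q'=W_1^*W_2+R_1^*YQ'+(P'-R_1)^*YR_2 .$$
Since $PQ-P'Q'$ has rank at most $2L$,
$$5\epsilon\le\mu_{4L+1}(PQ)\le\mu_{2L+1}(P'Q')\le4\epsilon+3g\,\mu_{L+1}(Y).\tag{15}$$

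The condition $z\ge\max\{s,1-s\}$ says that $x=s/2z$ and $y=(1-s)/2z$ both lie in $[0,\frac12]$. For such $x$, we have $\min\{a,1\}^{1/2}\le a^x$ for all $a>0$. So $Y$ is obtained from $A^xB^y$ by multiplying on both sides by contractions, and
$$\mu_{L+1}(Y)\le\mu_{L+1}(A^xB^y)\le\big(4\Phi_{s,z}(A,B)/N\big)^{1/2z}.$$
Inserting this into (15) gives $\epsilon^2\le72(\delta/N)\big(4\Phi_{s,z}(A,B)/N\big)^{1/z}$, which implies (8). ∎

*Proof of Theorem 4.* By (14),
$$A_i^{1/q}(1-\Pi_i)A_i^{1/q}\le16r\sum_{j\ne i}H_{ij}H_{ij}^* .$$
Taking $\operatorname{Tr}(\cdot)^z$ bounds the $i$-th term of $\operatorname{Err}_z(\mathcal A;\Pi)$ by $(16r)^zr^z\sum_{j\ne i}\|H_{ij}\|_q^q$. Summing over $i$ proves (9).

For (10) we use the Fourier method for Sylvester equations [4]; see [15] for related decompositions of weighted Schatten spaces. Euler's beta integral gives
$$\int_{\mathbb R}\frac{e^{(1-s-\mathrm i\tau)u}}{1+e^u}\,du=\frac{\pi}{\sin\pi(s+\mathrm i\tau)} .$$
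Fourier inversion at $u=\log(\alpha/\alpha')$ yields, for $\alpha,\alpha'>0$,
$$\frac{\alpha\alpha'}{\alpha+\alpha'}=\frac12\int_{\mathbb R}\frac{\alpha^{s+\mathrm i\tau}\,\alpha'^{\,1-s-\mathrm i\tau}}{\sin\pi(s+\mathrm i\tau)}\,d\tau .$$
Hence
$$H_{ij}=\frac12\int_{\mathbb R}\frac{A_i^{\mathrm i\tau/q}\big(A_i^{s/q}A_j^{(1-s)/q}\big)A_j^{-\mathrm i\tau/q}}{\sin\pi(s+\mathrm i\tau)}\,d\tau .$$
The imaginary powers are contractions and $q\ge1$, so the triangle inequality gives (10).

For (11) we use Macaev's theorem [8]. For $1<q<\infty$ there is a constant $m_q$ such that $\|\sum_{a<b}e_aXe_b\|_q\le m_q\|X\|_q$, for every $X$ and every finite family of mutually orthogonal projectors $e_a$.

Apply it on $\mathcal H\oplus\mathcal H$, to the eigenprojectors of $cA_i^{1/q}\oplus A_j^{1/q}$, with $X$ in the upper right corner. It shows that
$$X\mapsto\sum_{c\alpha_{ik}<\alpha_{j\ell}}Q_{ik}XQ_{j\ell}$$
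has norm at most $m_q$, for every $c>0$. Put $c=\tau/(1-\tau)$ and average over $\tau\in(0,1)$. Thus multiplying the blocks $Q_{ik}XQ_{j\ell}$ by $\alpha_{j\ell}/(\alpha_{ik}+\alpha_{j\ell})$ has norm at most $m_q$, for $X$ acting between the supports. By symmetry, the same holds for $\alpha_{ik}/(\alpha_{ik}+\alpha_{j\ell})$.

Given a POVM, insert $1=(1-M_i)+M_i$ between the two projectors in $H_{ij}$. Since $M_i\le1-M_j$,
$$\|H_{ij}\|_q\le m_q\big(\|A_i^{1/q}(1-M_i)\|_q+\|M_iA_j^{1/q}\|_q\big)\le2m_q\operatorname{Err}_z(\mathcal A;M)^{1/q}.$$
This proves (11) with $c_z=(2m_q)^{-q}$. ∎

### 4.4 Proofs of the exponents

The prior changes each of our quantities by a bounded factor, so we take $A_i=\rho_i^{\otimes n}$. Then $T\le(n+1)^d$ and $\Phi_{s,z}(A_i,A_j)=\Phi_{s,z}(\rho_i,\rho_j)^n$. When the claimed exponent is infinite, no converse is needed.

*Proof of Theorem 1.* Apply (7) with $\epsilon=e^{-n\kappa}$ and fixed $s_{ij},z_{ij}$, and then optimize these parameters. This shows that the limit inferior is at least the right-hand side of (1), for both $\delta^{\rm c}$ and $\delta$.

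For the converse, take a minimizing pair and write $E=E(\kappa;\rho_i,\rho_j)<\infty$. By Lemma 5(1) and the assumption on $\kappa$, we have $\kappa>\kappa^0$. Given $\eta>0$, Lemma 5(2) provides, for large $n$, numbers $N,t$ that satisfy the hypothesis of Theorem 3(b), with $Nt\ge e^{-n(E+\eta)}$. The bound $\delta^{\rm c}_\epsilon\ge Nt$ proves (a).

Under condition (2), choose $s$ and $z\ge\max\{s,1-s\}$ with $\Phi_{s,z}(\rho_i,\rho_j)\le e^{-(E-\eta+2z\kappa)}$. Since $z\ge\frac12$,
$$\epsilon^2\Big(\frac{Nt}{4\Phi_{s,z}(A_i,A_j)}\Big)^{1/z}\ge4^{-1/z}e^{-2n\eta/z}\ge\frac{e^{-4n\eta}}{16}.$$
So (8) gives $\delta_\epsilon\ge e^{-n(E+5\eta)}/1296$. Letting $\eta\to0$ proves the limit in (b).

By (3), $C_z$ is concave in $z$. If $2\kappa\le C_2-C_1$, the function $C_z-2z\kappa$ is therefore nondecreasing on $(0,1]$. Its supremum may then be taken over $z\ge1$, which gives (2).

Finally, suppose that the two states are invertible and do not commute. Then $C_1>0$ and $\Phi_{0,1}=\Phi_{1,1}=1$, so $C_1$ is attained at some $0<s<1$. At this $s$,
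$$\Phi_{s,1}-\Phi_{s,2}=\tfrac12\big\|[\rho_i^{s/2},\rho_j^{(1-s)/2}]\big\|_2^2>0 .$$
Hence $C_2>C_1$. ∎

*Proof of Theorem 2.* Achievability in (6) follows from (9) and (10). The values $s=0,1$ are reached by continuity of $\Phi_{s,z}$.

For the converse, take any POVM and put $F_i=1-M_i$. Fix $i\ne j$, and let $P=\{A_i\ge t\}$ and $Q=\{A_j\ge t\}$. Since $PQ=PF_iQ+PM_iQ$ and $M_i\le F_j$, for $q\ge1$ we have
$$\|PQ\|_q\le\|F_i^{1/2}P\|_q+\|F_j^{1/2}Q\|_q .\tag{16}$$
Also $\|F_i^{1/2}P\|_q\le t^{-1/q}\|F_i^{1/2}A_i^{1/q}\|_q$, and likewise for $j$. With $q=2z$ this gives
$$t\,\|PQ\|_{2z}^{2z}\le4^z\operatorname{Err}_z(\mathcal A;M).\tag{17}$$
Lemma 5(3), applied to a minimizing pair, completes the proof of (6).

Next, for every projective measurement $\Pi$,
$$\operatorname{Err}^*_{1/2}(\mathcal A)\le\Delta(\mathcal A)\le2\operatorname{Err}_{1/2}(\mathcal A;\Pi).\tag{18}$$
For the upper bound, take $A_i'=\Pi_iA_i\Pi_i$ and use $\|A_i-\Pi_iA_i\Pi_i\|_1\le2\|(1-\Pi_i)A_i\|_1$. For the lower bound, complete the support projectors of any orthogonal family $\{A_i'\}$ to a projective measurement $\Pi'$. Then $(1-\Pi_i')A_i=(1-\Pi'_i)(A_i-A_i')$, whose trace norm is at most $\|A_i-A_i'\|_1$. The measurement in (9) is projective, so (4) follows from the case $z=\frac12$ of (6).

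It remains to prove (5). Apply Lemma 6(1) to each element of a POVM that is optimal for $\operatorname{Err}_2$. This gives an instrument, and by Cauchy–Schwarz,
$$\Gamma(\mathcal A)\le2\sum_i\|A_i^{1/4}F_iA_i^{1/4}\|_2\le2\sqrt{r\operatorname{Err}_2^*(\mathcal A)}.$$
Achievability now follows from (6).

Conversely, take any instrument, with effects $M_i$ and individual errors $\beta_i$. Use (16) with $q=4$, the identity $\|F_i^{1/2}P\|_4^2=\|PF_iP\|_2$, and Lemma 6(2). They give
$$\sqrt t\,\|PQ\|_4^2\le4(\beta_i+\beta_j).$$
So $16\,\Gamma(\mathcal A)^2\ge t\|PQ\|_4^4$, and Lemma 5(3) with $z=2$ finishes the proof. ∎

## 5. Discussion

The cost of making hypotheses orthogonal depends on the whole distribution of angles between their spectral subspaces. The Chernoff distance records only the second moment of the corresponding overlaps. The distance to orthogonality is governed by the first moment, and the non-demolition error by the fourth.

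Our proof of Theorem 1(b) does not use the data-processing inequality, yet it stops at the boundary of the data-processing region. The next result shows that this is not a defect of the proof. For one family of states, condition (2) is necessary as well as sufficient.

**Proposition 7.** *Let $r=2$, let $\rho_1$ be invertible, and let $\rho_2=|\phi\rangle\langle\phi|$, where $\phi$ is not an eigenvector of $\rho_1$. Put $\Lambda(y)=\log\langle\phi|\rho_1^y|\phi\rangle$ and $\kappa_{\rm c}=\frac12(\Lambda'(1)-\Lambda(1))>0$. Then (2) holds for $0<\kappa\le\kappa_{\rm c}$. For every $\kappa>\kappa_{\rm c}$,*
$$\liminf_{n\to\infty}\frac{-1}{n}\log\delta_{e^{-n\kappa}}(\mathcal A_n)>E(\kappa;\rho_1,\rho_2).$$

So above $\kappa_{\rm c}$, tilting the eigenvectors is exponentially cheaper than deleting them.

We have not determined the exponent of the unrestricted cost $\delta_\epsilon$ for general states when (2) fails. There, (1) is only a lower bound. The case $\epsilon=0$ is particularly natural, since it asks for the largest perfectly distinguishable part of an ensemble. We also do not know whether (11) holds at $z=\frac12$, where triangular truncation is unbounded.

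## Appendix: proof of Proposition 7

The function $\Lambda$ is the cumulant generating function of a nonconstant random variable, so it is strictly convex, and $\Lambda(0)=0$. We have $\Phi_{s,z}(\rho_1,\rho_2)=e^{z\Lambda(s/z)}$, which is smallest at $s=1$. Writing $y=1/z$,
$$E(\kappa)=\sup_{y>0}\frac{-\Lambda(y)-2\kappa}{y}.$$

Let $\kappa(y)=\frac12(y\Lambda'(y)-\Lambda(y))$. This function increases strictly from $\kappa(0)=0$, and $\kappa(1)=\kappa_{\rm c}$. By convexity, the supremum for $\kappa=\kappa(y)$ is attained at $y$, and $E(\kappa(y))=-\Lambda'(y)$. For $0<y\le1$ the optimal $z$ is at least $1$, so (2) holds.

Now put $A=\rho_1^{\otimes n}$. For a nonzero vector $w$, let
$$\tilde A=A-\frac{A|w\rangle\langle w|A}{\langle w|A|w\rangle}.$$
Then $0\le\tilde A\le A$ and $\tilde Aw=0$. So the support of $\tilde A$ has overlap at most $\|\phi^{\otimes n}-w\|$ with $\phi^{\otimes n}$. Leaving the second hypothesis unchanged, the cost is at most $\langle w|A^2|w\rangle/\langle w|A|w\rangle$.

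Suppose that $\kappa=\kappa(y)$ with $1<y\le2$. Take $t=e^{n\Lambda'(y)}$ and $w=\{A\le t\}\phi^{\otimes n}$. Then
$$\|\phi^{\otimes n}-w\|^2\le t^{-y}e^{n\Lambda(y)}=e^{-2n\kappa},\qquad\langle w|A^2|w\rangle\le t^{2-y}e^{n\Lambda(y)} .$$
Since $\Lambda'(1)<\Lambda'(y)$, the law of large numbers for the distribution tilted by the eigenvalue gives $\langle w|A|w\rangle=(1-o(1))e^{n\Lambda(1)}$. The cost therefore has exponent at least
$$\Lambda(1)-\Lambda(y)-(2-y)\Lambda'(y)=E(\kappa)+\big[\Lambda(1)-\Lambda(y)-(1-y)\Lambda'(y)\big].$$
The bracket is positive by strict convexity.

For $\kappa>\kappa(2)$, take $w=\phi^{\otimes n}$. The cost then has exponent
$$\Lambda(1)-\Lambda(2)>-\Lambda'(2)=E(\kappa(2))\ge E(\kappa).\qquad∎$$
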